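# A SHORT PROOF OF CERTIFIED ROBUSTNESS FOR RATE ENCODED SPIKING NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rate-encoded spiking neural network sees each pixel of an image through $T$ independent Bernoulli spikes. Mukhoty et al. (2024) proved that the resulting smooth classifier keeps its prediction within $l_1$-radius $(p_a-p_b)/(2T3^{T-1})$, where $p_a$ and $p_b$ are the two largest class probabilities. We give a self-contained proof of their theorem in a few lines. Once every spike has its own bias, the margin between two classes is affine in each bias, and an affine map from $[0,1]$ to $[-1,1]$ has slope at most $2$ in absolute value. The proof yields the larger radius $(p_a-p_b)/(2T)$, which is optimal within a factor of two at every latency.

## 1 INTRODUCTION

Spiking neural networks (SNNs) compute with binary signals over $T$ time steps, so a static image has to be turned into a sequence before they can read it. Rate encoding does this at random: at every step, a pixel of intensity $x_i\in[0,1]$ fires with probability $x_i$. Experiments of Sharmin et al. (2020) indicated that this encoding protects against adversarial perturbations, and that the protection weakens as the latency $T$ grows.

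Mukhoty et al. (2024) accounted for this by treating rate encoding as randomized smoothing. Their main result, Theorem 5, certifies the $l_1$-radius $(p_a-p_b)/(2T3^{T-1})$ for any base classifier, and their Theorem 1 is its case $T=1$. Most of their proof goes into bounding the derivative of a polynomial of degree $T$. They suggest that the resulting dependence on $T$ may be improvable.

That polynomial appears because the $T$ spikes of a pixel share a bias, so moving the pixel moves all of them together. To compare two images, however, we are free to move the bias of one spike at a time. Every such move is affine, and no polynomial needs to be estimated.

**Our Contributions:** Section 3.1 proves the theorem for all $T$, in every dimension, and for all soft or hard base classifiers, without any auxiliary lemma or cited result. The factor $3^{T-1}$ disappears along the way. Section 3.2 shows that the remaining factor $T$ is necessary, and Section 3.3 records the effect on the published certificates. The proof in Section 3.1 depends on neither.

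## 2 BACKGROUND AND RELATED WORK

**Rate Encoding:** Let $\mathcal Y$ be a finite set of at least two labels, and let $\mathbb P(\mathcal Y)$ be the set of probability vectors on it. A base classifier is any map $\tilde f_T:\{0,1\}^{T\times d}\to\mathbb P(\mathcal Y)$. The neuron model plays no role, and neither do the outputs of the network on non-binary inputs. For an array of biases $\mathbf u\in[0,1]^{T\times d}$, we write $\mathbf z\sim Ber(\mathbf u)$ for independent spikes with these biases:

$$
\Pr(\mathbf z\mid\mathbf u)=\prod_{(t,i):\,z_{t,i}=1}u_{t,i}\prod_{(t,i):\,z_{t,i}=0}(1-u_{t,i}). \tag{1}
$$

For an image $\mathbf x\in[0,1]^d$, let $[\mathbf x]^T$ be the array whose $T$ rows all equal $\mathbf x$. The smooth classifier is

$$
g_T(\mathbf x)=\mathbb E_{\mathbf z\sim Ber([\mathbf x]^T)}\big[\tilde f_T(\mathbf z)\big]. \tag{2}
$$

Since $g_T$ is defined only on $[0,1]^d$, a perturbation of $\mathbf x$ always means a vector $\boldsymbol\delta$ with $\mathbf x+\boldsymbol\delta\in[0,1]^d$.

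**Randomized Smoothing:** Certification by averaging over input noise was developed by Lecuyer et al. (2019) and Cohen et al. (2019), and Salman et al. (2019) expressed it through Lipschitz constants. Wu et al. (2024) compare rate encoding with Gaussian smoothing through means and covariances.

**The Original Proof:** The only earlier proof of the theorem that we know of is that of Mukhoty et al. (2024). Their Lemma 4 groups the spike trains of a pixel by spike count, expands the resulting polynomial in monomials, re-indexes and differentiates it, drops the negative terms, and sums the rest with binomial identities. Norm duality turns this gradient bound into a Lipschitz bound, and a further quoted lemma turns that into a radius. For $T=1$, their Lemma 3 already uses the fact that the expectation is affine in each pixel. Our proof comes from noticing that this fact, applied to spikes instead of pixels, covers every $T$.

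**Splitting Noise:** The closest other argument is due to Levine & Feizi (2021, Theorem 2), who obtain $l_1$ certificates for a different noise model. They couple two inputs through shared random thresholds, bound the probability of a disagreement by a union bound, and condition on that event. They do not consider rate encoding, but their argument with $Td$ thresholds would give the same radius as ours. The proof below dispenses with the coupling, the union bound and the conditioning.

**Multilinear Extensions:** Our ingredients are classical. The expectation of a function under (1) is its multilinear extension (Owen, 1972). Replacing one variable of degree $T$ by $T$ variables of degree one is the idea behind polar forms (Ramshaw, 1989). Changing one coordinate at a time is the hybrid argument familiar from cryptography (Goldwasser & Micali, 1984). We claim only their application to this theorem.

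## 3 ADVERSARIAL ROBUSTNESS USING ONE BIAS PER SPIKE

### 3.1 CERTIFIED RADIUS FOR MULTI-BERNOULLI SMOOTHING

**Theorem 1.** *Let $T\ge1$, let $\tilde f_T$ be any base classifier, and let $\mathbf x\in[0,1]^d$. Suppose that class $a$ attains $p_a=\max_y g_T(\mathbf x)_y$, and put $p_b=\max_{y\ne a}g_T(\mathbf x)_y$. Then, for every perturbation $\boldsymbol\delta$,*

$$
\|\boldsymbol\delta\|_1<\frac{p_a-p_b}{2T}\quad\Longrightarrow\quad\arg\max_{y\in\mathcal Y}g_T(\mathbf x+\boldsymbol\delta)_y=a. \tag{3}
$$

*Proof.* Fix a class $y\neq a$. For $\mathbf u\in[0,1]^{T\times d}$, consider the margin

$$
M(\mathbf u)=\sum_{\mathbf z\in\{0,1\}^{T\times d}}\big(\tilde f_T(\mathbf z)_a-\tilde f_T(\mathbf z)_y\big)\Pr(\mathbf z\mid\mathbf u).
$$

It lies in $[-1,1]$, being an average of numbers in that interval. It is affine in each entry $u_{t,i}$ when the others are fixed, because that entry occurs in exactly one factor of (1). The slope of an affine map $[0,1]\to[-1,1]$ is the difference of its end values, so it is at most $2$ in absolute value.

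Now turn $[\mathbf x]^T$ into $[\mathbf x+\boldsymbol\delta]^T$ one entry at a time. Changing entry $(t,i)$ from $x_i$ to $x_i+\delta_i$ keeps the array in $[0,1]^{T\times d}$ and lowers $M$ by at most $2|\delta_i|$. Summing over the $Td$ entries,

$$
\begin{aligned}
g_T(\mathbf x+\boldsymbol\delta)_a-g_T(\mathbf x+\boldsymbol\delta)_y
&=M([\mathbf x+\boldsymbol\delta]^T)\\
&\ge M([\mathbf x]^T)-2T\|\boldsymbol\delta\|_1\\
&\ge p_a-p_b-2T\|\boldsymbol\delta\|_1>0. \qquad\square
\end{aligned}
$$

As $3^{T-1}\ge1$, this contains Theorems 1 and 5 of Mukhoty et al. (2024). It also gives the form needed when $p_a$ is estimated by sampling, which contains their Corollaries 1 and 2.

**Corollary 1.** *If $g_T(\mathbf x)_a\ge\underline{p_a}>1/2$, then $g_T$ predicts $a$ at $\mathbf x+\boldsymbol\delta$ for every perturbation with $\|\boldsymbol\delta\|_1<(\underline{p_a}-1/2)/T$. If the hypothesis holds with probability at least $1-\alpha$, so does the conclusion.*

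*Proof.* Every other class has probability at most $1-\underline{p_a}$ at $\mathbf x$. Hence $a$ is the top class and $p_a-p_b\ge2\underline{p_a}-1$. Apply Theorem 1. $\square$

### 3.2 DEPENDENCE ON THE LATENCY

The next result shows how little the short proof loses.

**Proposition 2.** *For all $T,d\ge1$ and $\gamma\in(0,1]$, there are a base classifier, an input $\mathbf x$ with $p_a-p_b=\gamma$, and a perturbation with*

$$
\|\boldsymbol\delta\|_1\le 2^{-1/T}\,\frac{\gamma}{T} \tag{4}
$$

*such that two classes tie for the maximum of $g_T(\mathbf x+\boldsymbol\delta)$.*

The example is given in the appendix. For $T=1$, the bound (4) equals the radius in (3). For any $T$, a certificate that depends only on $T$ and the margin, and is valid for all base classifiers, is less than twice that radius.

### 3.3 CERTIFIED TEST ACCURACY

By Corollary 1, the certification procedure of Mukhoty et al. (2024, Algorithm 2) may multiply each radius it returns by $3^{T-1}$, with the same samples and the same error rate. This factor is $27$ at $T=4$ and $2187$ at $T=8$.

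In particular, each accuracy that their Table 3 reports at radius $c/108$ is also certified at radius $c/4$, and no new experiment is needed. The largest radius in that table grows from $0.45/108$, about one level of an 8-bit pixel, to $0.45/4$, which exceeds $28$ levels.

## 4 DISCUSSIONS

Rate encoding exposes each pixel to the adversary $T$ times, and each exposure costs at most $2|\delta_i|$ of margin. This observation proves the certificate and shows that the exponential loss in the original radius came from the estimate. Together with Proposition 2, it fixes the worst-case radius at order $(p_a-p_b)/T$. Larger certificates for a particular trained SNN remain possible, but gaining more than a factor of two requires information about the network or the image beyond the margin.

## A APPENDIX

*Proof of Proposition 2.* Let the base classifier output class $a$ when the first pixel never fires, and another class $b$ otherwise. Then

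$$
g_T(\mathbf x)_a=(1-x_1)^T,\qquad g_T(\mathbf x)_b=1-(1-x_1)^T.
$$

Choose

$$
x_1=1-\Big(\frac{1+\gamma}{2}\Big)^{1/T},\qquad x_1+\delta_1=1-2^{-1/T},
$$

both of which lie in $[0,1]$, and set all other coordinates of $\mathbf x$ and $\boldsymbol\delta$ to zero. At $\mathbf x$ the two classes have probabilities $(1\pm\gamma)/2$, so the margin is $\gamma$. At $\mathbf x+\boldsymbol\delta$ both have probability $1/2$. Finally, Bernoulli's inequality $1+\gamma\le(1+\gamma/T)^T$ gives

$$
\|\boldsymbol\delta\|_1=2^{-1/T}\big((1+\gamma)^{1/T}-1\big)\le2^{-1/T}\,\frac{\gamma}{T}. \qquad\square
$$
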